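\documentclass[letterpaper,10pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\WG}{\mathcal{W}^2_{\mathrm{GMM}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\tl}{\tilde{\lambda}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Gaussian Mixture Steering with Randomized Affine Policies:
A Short Proof via Completion of Squares}
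\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the transfer of the state of a controllable, noise-free,
discrete-time linear system from a nondegenerate Gaussian mixture to a
prescribed Gaussian mixture under a quadratic cost with positive definite
input weights. Balci and Bakolas showed that the best policy in a class of
randomized affine policies is determined by a linear program. We give a short,
self-contained proof of their theorem, including closed forms for the costs
and the controllers. One completion of squares and the Cauchy--Schwarz
inequality settle mean and covariance steering together, and conditioning on
the label drawn by the policy replaces the propagation of densities. We also
derive, for a fixed number of terminal components, their programs for the
soft, total-cost and step-cost constrained problems. In the last case a rank
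reduction step recovers the policy even if the system matrices or the state
covariances are singular.
\end{abstract}

\section{Introduction}\label{s:intro}
In this paper, we revisit the problem of steering a linear system between two
Gaussian mixture models (GMMs). The policies of Balci and Bakolas
\cite{BB25,BB24} use the initial state to draw a pair of mixture components
and then apply an affine control law attached to that pair. Their main result
\cite[Theorem~1]{BB25} says that optimizing over these policies, although a
non-convex task, amounts to a transportation linear program (LP) whose
coefficients are Gaussian steering costs. Our purpose is to prove this result
with as little machinery as possible.

\noindent\textbf{\textit{Literature Review:}}
The derivation in \cite{BB25,BB24}, which builds on \cite{GT17}, has several
separate parts. The optimality of affine laws for Gaussian endpoints is quoted
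from \cite{BB22}. The mean is steered by solving a KKT system. The covariance
is steered by parametrizing the gains with a null-space basis, eliminating the
free parameter with the help of five auxiliary matrices, and applying von
Neumann's trace inequality. The terminal density is then computed by
integrating products of Dirac functions and changing variables.

Later work treats process noise, which we do not consider. The authors of
\cite{RLT26} start from a given family of component-to-component controllers
and redraw the pair at every step. In \cite{SPP26}, the terminal moments are
prescribed for each pair, the cost is split by conditioning on the pair, and
the controllers come from a semidefinite program (SDP). The exactness of that
SDP is proved by duality for invertible system matrices, as in
\cite{BB22,LRT25}.

Our ingredients are classical. The replacement of a linear-quadratic control
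cost by a transport cost between endpoints appears in \cite{HPR11,CGP17} and,
in discrete time, in \cite{HdB21}. Lemma~\ref{l:cross} is the cross-covariance
bound behind the Gaussian Wasserstein formula \cite{OP82,DL82}.
Lemma~\ref{l:ident} is the identifiability of Gaussian mixtures
\cite{Tei63,YS68}. The transportation LP between mixture components was
proposed in \cite{CGT19}, and the idea of reaching it through identifiability
is taken from the static analysis of Delon and Desolneux \cite{DD20}. The
perturbation in Lemma~\ref{l:rank} is of the type used in \cite{Bar95,Pat98}.
All three lemmas are proved below.

\noindent\textbf{\textit{Main Contributions:}}
Our contribution is a shorter route to \cite[Theorem~1]{BB25}, restated here
as Theorem~\ref{t:lp}. We eliminate the input along each trajectory
\emph{before} taking expectations. Once the endpoint moments are fixed, the
policy then enters the cost only through a square and one cross-covariance
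term, and both are optimized by inspection. No multiplier, null-space basis,
trace inequality, SDP duality or density transformation is needed.

Nothing is lost in generality. Singular target covariances and any finite
number of affine laws are allowed. Moreover, we prove that each law in use
must send its initial component onto a target component, a property that
\cite{BB25} imposes as a constraint.

The proof of the main theorem ends in Section~\ref{ss:lp}. We then obtain the
constrained reductions \cite[Theorems~2--4]{BB25} from the same tools and one
further lemma. The rule for recovering the gains in \cite[Theorem~4]{BB25}
needs a qualification in singular cases, which we supply
(Remark~\ref{r:rank}).

\noindent\textbf{\textit{Organization of the Paper:}}
Section~\ref{s:problem} sets up the problem. Section~\ref{s:cs} solves it for
a single pair of Gaussians, and Section~\ref{s:policy} splits any feasible
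policy into such pairs. Section~\ref{s:red} contains the reductions to
finite-dimensional programs, and Section~\ref{s:concl} concludes.

\section{Problem Formulation}\label{s:problem}
\noindent\textbf{Notation:}
We write $\|x\|_Q^2=x^\top Qx$ and $\langle A,B\rangle=\tr(A^\top B)$. The
pseudoinverse of $A$ is $A^\dagger$, the sum of its singular values is
$\|A\|_*$, and $(x,u)$ is a stacked column vector. A Gaussian distribution
$\cN(\mu,\Sigma)$ may have a singular covariance unless we state otherwise.
We condition only on events of positive probability.

\noindent\textbf{Preliminaries:}
Let $\cM(p,p')$ be the set of nonnegative matrices with row sums $p$ and
column sums $p'$. For probability vectors $p,p'$ it is compact and contains
$pp'^\top$. The next definition, from \cite{CGT19}, is used only in
Sections~\ref{ss:soft} and~\ref{ss:step}.

\begin{definition}\label{d:w}
For $\rho=\sum_jp_j\cN(\mu_j,\Sigma_j)$ and
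$\rho'=\sum_hp'_h\cN(\mu'_h,\Sigma'_h)$, let $\WG(\rho,\rho')$ be the minimum
of $\langle T,\beta\rangle$ over $\beta\in\cM(p,p')$, where
\[
T_{jh}=\|\mu_j-\mu'_h\|^2+\tr(\Sigma_j+\Sigma'_h)
-2\|\Sigma_j^{1/2}\Sigma_h'^{1/2}\|_*.
\]
\end{definition}

\noindent\textbf{Problem Setup:}
The state $x_k\in\R^n$ and the input $u_k\in\R^m$ obey
$x_{k+1}=A_kx_k+B_ku_k$ for $0\le k<N$. Stacking $X=(x_0,\dots,x_N)$ and
$U=(u_0,\dots,u_{N-1})$ defines matrices $\Gamma,\bH,\Phi,\bB$ such that
\[
X=\Gamma x_0+\bH U,\qquad x_N=\Phi x_0+\bB U.
\]
\begin{assumption}\label{a:ctrl}
The matrix $\bB$ has rank $n$; that is, the controllability Gramian
$\bB\bB^\top$ is invertible.
\end{assumption}

Fix weights $R_k\succ0$, $Q_k\succeq0$ and a reference
$X'=(x'_0,\dots,x'_N)$. The step costs are
$J_k=\|u_k\|_{R_k}^2+\|x_k-x'_k\|_{Q_k}^2$ for $k<N$ and
$J_N=\|x_N-x'_N\|_{Q_N}^2$. Their sum is
\[
J=\|U\|_{\bR}^2+\|\Gamma x_0+\bH U-X'\|_{\bQ}^2,
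\]
where $\bR$ and $\bQ$ are block diagonal with blocks $R_k$ and $Q_k$. The
initial and desired distributions are
\[
\rho_0=\sum_{i=1}^rp_i^0\cN_i^0,\qquad \rho_d=\sum_{j=1}^tp_j^d\cN_j^d,
\]
with $\cN_i^0=\cN(\mu_i^0,\Sigma_i^0)$, $\Sigma_i^0\succ0$, and
$\cN_j^d=\cN(\mu_j^d,\Sigma_j^d)$, $\Sigma_j^d\succeq0$. Components may be
repeated. Initial components of zero weight play no role, so we take
$p_i^0>0$. Let $g_i$ be the density of $\cN_i^0$, and let
$g=\sum_ip_i^0g_i$.

\begin{definition}\label{d:policy}
A policy in $\Pi_r$ consists of a row-stochastic matrix
$\lambda\in\R^{r\times s}$, for some finite $s$, and affine laws
$U_{i\ell}(x)=\bar U_{i\ell}+L_{i\ell}(x-\mu_i^0)$. Given $x_0$, it draws one
label $(i,\ell)$ with probability
\begin{equation}\label{e:gamma}
\gamma_{i\ell}(x_0)=\lambda_{i\ell}\,p_i^0g_i(x_0)/g(x_0)
\end{equation}
and applies the input sequence $U=U_{i\ell}(x_0)$.
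\end{definition}

\begin{problem}[GMM Steering over $\Pi_r$]\label{p:hard}
Given $x_0\sim\rho_0$, minimize $\E[J]$ over the policies in $\Pi_r$ for which
$x_N\sim\rho_d$.
\end{problem}

\begin{remark}
The class optimized in \cite[Theorem~1]{BB25} has $s=t$. The optimal policy
found below has $s=t$, so it is optimal in that class too. As in that theorem,
optimality is meant within $\Pi_r$, and not among all nonlinear policies.
\end{remark}

\section{Covariance Steering by Completion of Squares}\label{s:cs}
Let $M=\bR+\bH^\top\bQ\bH\succ0$. By Assumption~\ref{a:ctrl}, we may define
\[
W=(\bB M^{-1}\bB^\top)^{-1}\succ0,\qquad K=M^{-1}\bB^\top W,
\]
so that $\bB K=I$. If the terminal state were free, the best input from
$x_0=x$, its cost, and its endpoint would be
\begin{align*}
v(x)&=-M^{-1}\bH^\top\bQ(\Gamma x-X'),\\
f(x)&=\|\Gamma x-X'\|_{\bQ}^2-\|v(x)\|_M^2,\\
z(x)&=\Phi x+\bB v(x).
\end{align*}
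Indeed, expansion gives $J=f(x_0)+\|d\|_M^2$ with $d=U-v(x_0)$. Since
$MK=\bB^\top W$ and $K^\top MK=W$, we also have
$\|d-K\bB d\|_M^2=\|d\|_M^2-\|\bB d\|_W^2$. Finally, $\bB d=x_N-z(x_0)$.
Hence every trajectory satisfies
\begin{equation}\label{e:key}
J=c(x_0,x_N)+\big\|U-v(x_0)-K\big(x_N-z(x_0)\big)\big\|_M^2,
\end{equation}
where
\[
c(x,y)=f(x)+\|y-z(x)\|_W^2.
\]
The function $c$ is a quadratic polynomial. Its second-order part is
$x^\top Px+y^\top Wy-2y^\top W\Psi x$, with
\begin{align*}
\Psi&=\Phi-\bB M^{-1}\bH^\top\bQ\Gamma,\\
P&=\Gamma^\top(\bQ-\bQ\bH M^{-1}\bH^\top\bQ)\Gamma+\Psi^\top W\Psi.
\end{align*}
Only the expectation of the mixed term depends on how $x_0$ and $x_N$ are
coupled. The next lemma optimizes it.

\begin{lemma}\label{l:cross}
Let $x,y\in\R^n$ be zero-mean random vectors with covariances $\Sigma\succ0$
and $\Sigma'\succeq0$. Let $\Theta\in\R^{n\times n}$, and let
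$\Sigma'^{1/2}\Theta\Sigma^{1/2}=V_1DV_2^\top$ be a singular value
decomposition. Then $\E[y^\top\Theta x]\le\tr D$. The vector
$y=\Sigma'^{1/2}V_1V_2^\top\Sigma^{-1/2}x$ has covariance $\Sigma'$ and gives
equality.
\end{lemma}
\begin{proof}
Put $G=\Sigma^{1/2}V_2$ and $S=\Sigma'^{1/2}V_1$, so that $S^\top\Theta G=D$.
The vectors $\xi=G^{-1}x$ and $\eta=S^\dagger y$ have covariances $I$ and
$S^\dagger S\preceq I$. Almost surely $y\in\range\Sigma'=\range S$, so
$y=S\eta$. By the Cauchy--Schwarz inequality,
\[
\E[y^\top\Theta x]=\sum_aD_{aa}\,\E[\eta_a\xi_a]\le\tr D.
\]
The vector in the statement is $y=S\xi$. Its covariance is $SS^\top=\Sigma'$,
and it gives $\E[\xi^\top D\xi]=\tr D$.
\end{proof}

\begin{proposition}\label{p:gauss}
Let Assumption~\ref{a:ctrl} hold, and let $\mu_0,\mu_d\in\R^n$,
$\Sigma_0\succ0$ and $\Sigma_d\succeq0$. Take a singular value decomposition
$\Sigma_d^{1/2}W\Psi\Sigma_0^{1/2}=V_1DV_2^\top$ and set
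\begin{align*}
J^\star_{\mathrm{mean}}(\mu_0,\mu_d)&=c(\mu_0,\mu_d),\\
J^\star_{\mathrm{cov}}(\Sigma_0,\Sigma_d)
&=\tr(P\Sigma_0)+\tr(W\Sigma_d)-2\tr D.
\end{align*}
If $x_0\sim\cN(\mu_0,\Sigma_0)$, then every random input $U$ that yields
$x_N\sim\cN(\mu_d,\Sigma_d)$ has
$\E[J]\ge J^\star_{\mathrm{mean}}+J^\star_{\mathrm{cov}}$. This terminal
distribution is reached, with equality, by the affine law
\begin{equation}\label{e:law}
\begin{aligned}
U^\star(x)&=v(x)+K\big(y^\star(x)-z(x)\big),\\
y^\star(x)&=\mu_d+\Sigma_d^{1/2}V_1V_2^\top\Sigma_0^{-1/2}(x-\mu_0).
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
Drop the square in \eqref{e:key} and expand $c$ about $(\mu_0,\mu_d)$. The
first-order terms have mean zero, so
\begin{align*}
\E[J]\ge{}&c(\mu_0,\mu_d)+\tr(P\Sigma_0)+\tr(W\Sigma_d)\\
&-2\,\E\big[(x_N-\mu_d)^\top W\Psi(x_0-\mu_0)\big].
\end{align*}
By Lemma~\ref{l:cross}, the last expectation is at most $\tr D$. Under
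\eqref{e:law} we have $x_N=y^\star(x_0)$, because $\bB K=I$. Thus the dropped
square vanishes, $x_N\sim\cN(\mu_d,\Sigma_d)$, and Lemma~\ref{l:cross} holds
with equality.
\end{proof}

\begin{remark}
The two values in Proposition~\ref{p:gauss} are those of
\cite[Propositions~1 and~2]{BB25}. By \eqref{e:key}, $c(\mu_0,\mu_d)$ is the
least cost of moving $\mu_0$ to $\mu_d$, which is the mean steering problem.
The covariance steering problem is the case $\mu_0=\mu_d=0$, $X'=0$ of
Proposition~\ref{p:gauss} restricted to linear laws, and \eqref{e:law} is
linear in that case.
\end{remark}

\section{Conditioning the GMM Steering Policies}\label{s:policy}
We now show that a feasible policy is a mixture of transfers from initial
components to desired components. We first recall why a GMM determines its
components.

\begin{lemma}\label{l:ident}
Distinct Gaussian distributions on $\R^n$ are linearly independent.
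\end{lemma}
\begin{proof}
Suppose that $\sum_a\alpha_a\cN(\mu_a,\Sigma_a)=0$ is a finite relation among
distinct Gaussians with every $\alpha_a\ne0$. For $w$ outside the zero sets of
finitely many nonzero polynomials, the pairs $(w^\top\Sigma_aw,w^\top\mu_a)$
are distinct. Fix such a $w$ and integrate $e^{\theta w^\top x}$ to get
\[
\sum_a\alpha_a\exp\big(\tfrac12\theta^2w^\top\Sigma_aw
+\theta w^\top\mu_a\big)=0,\qquad\theta\in\R.
\]
Divide by the exponential whose pair is lexicographically largest and let
$\theta\to\infty$. Its coefficient must be zero, a contradiction.
\end{proof}

\begin{proposition}\label{p:label}
Let $x_0\sim\rho_0$, and let $(\mathsf i,\mathsf l)$ be the label drawn by a
policy in $\Pi_r$.
\begin{enumerate}
\item[(a)] The label equals $(i,\ell)$ with probability
$p_i^0\lambda_{i\ell}$, and given this event, $x_0\sim\cN_i^0$.
\item[(b)] If $x_N\sim\rho_d$, there is a random index $\mathsf j$ with
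distribution $p^d$ such that, given $(\mathsf i,\mathsf j)=(i,j)$, we have
$x_0\sim\cN_i^0$ and $x_N\sim\cN_j^d$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By \eqref{e:gamma}, the joint density of $x_0$ and the label is
$g(x)\gamma_{i\ell}(x)=p_i^0\lambda_{i\ell}\,g_i(x)$.

(b) Given the label $(i,\ell)$, the state $x_N$ is affine in $x_0$, so by (a)
it has a Gaussian distribution $\cN_{i\ell}$. Therefore
\[
\sum_{i,\ell}p_i^0\lambda_{i\ell}\,\cN_{i\ell}=\sum_jp_j^d\,\cN_j^d.
\]
By Lemma~\ref{l:ident}, each Gaussian has the same total weight on both sides.
Let $\mathsf j$ be the index $j$ with $\cN_j^d=\cN_{\mathsf{il}}$; if there are
several, choose among them with probabilities proportional to $p_j^d$, using
independent randomness. The equality of weights gives
$\Prob(\mathsf j=j)=p_j^d$. Given
$(\mathsf i,\mathsf l,\mathsf j)=(i,\ell,j)$, the two endpoints have
distributions $\cN_i^0$ and $\cN_j^d$, and averaging over $\ell$ preserves
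this.
\end{proof}

\section{Reductions to Finite-Dimensional Programs}\label{s:red}
\subsection{Reduction of the Hard-Constrained Problem to an LP}\label{ss:lp}
The main theorem follows by applying Proposition~\ref{p:gauss} to each pair
furnished by Proposition~\ref{p:label}.

\begin{theorem}[{\cite[Theorem~1]{BB25}}]\label{t:lp}
In the setting of Section~\ref{s:problem} and under Assumption~\ref{a:ctrl},
let
\[
C_{ij}=J^\star_{\mathrm{mean}}(\mu_i^0,\mu_j^d)
+J^\star_{\mathrm{cov}}(\Sigma_i^0,\Sigma_j^d).
\]
The optimal value of Problem~\ref{p:hard} equals that of the LP
\begin{equation}\label{e:lp}
\min\ \langle C,\tl\rangle\quad\text{s.t.}\quad\tl\in\cM(p^0,p^d).
\end{equation}
If $\tl^\star$ solves \eqref{e:lp}, an optimal policy in $\Pi_r$ is obtained by
taking $s=t$, $\lambda_{ij}=\tl^\star_{ij}/p_i^0$, and, for $U_{ij}$, the law
\eqref{e:law} from $\cN_i^0$ to $\cN_j^d$.
\end{theorem}
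\begin{proof}
Take any feasible policy, let $\mathsf j$ be as in
Proposition~\ref{p:label}(b), and put
$\tl_{ij}=\Prob(\mathsf i=i,\mathsf j=j)$. Then $\tl\in\cM(p^0,p^d)$, and
Proposition~\ref{p:gauss} gives
\[
\E[J]=\sum_{i,j}\tl_{ij}\,\E[J\mid\mathsf i=i,\mathsf j=j]
\ge\langle C,\tl\rangle\ge\langle C,\tl^\star\rangle.
\]
By Proposition~\ref{p:label}(a), the policy in the statement draws $(i,j)$
with probability $\tl^\star_{ij}$, and given this label, $x_0\sim\cN_i^0$. It
then reaches $\cN_j^d$ at expected cost $C_{ij}$. Hence
$x_N\sim\sum_{i,j}\tl^\star_{ij}\cN_j^d=\rho_d$ and
$\E[J]=\langle C,\tl^\star\rangle$.
\end{proof}

\begin{remark}
If each law $U_{ij}$ is required from the outset to send $\cN_i^0$ to
$\cN_j^d$, as in the nonlinear program of \cite{BB25}, one may take
$\mathsf j=\mathsf l$. Lemma~\ref{l:ident} and Proposition~\ref{p:label}(b)
can then be omitted.
\end{remark}

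\subsection{Reduction of the Soft and Total-Cost Constrained Problems}
\label{ss:soft}
In the rest of this section, Assumption~\ref{a:ctrl} holds, all desired
covariances are positive definite, and, as in \cite{BB25}, the number $q$ of
terminal components is fixed. Let $\Pi_r^q$ consist of the policies in $\Pi_r$
whose terminal distribution can be written as
$\rho_N=\sum_{j=1}^qp_j^N\cN(\mu_j^N,\Sigma_j^N)$ with $\Sigma_j^N\succeq0$.
The value $\WG(\rho_N,\rho_d)$ does not depend on this representation. Indeed,
by Lemma~\ref{l:ident}, two representations differ only by order, zero
weights, and the splitting of equal components, and $\beta$ can be split or
merged accordingly.

\begin{problem}[Constrained GMM Steering]\label{p:constr}
Given $x_0\sim\rho_0$, $\kappa>0$ and $\kappa_k\ge0$, minimize over $\Pi_r^q$:
\begin{enumerate}
\item[(a)] $\E[J]+\kappa\,\WG(\rho_N,\rho_d)$;
\item[(b)] $\WG(\rho_N,\rho_d)$ subject to $\E[J]\le\kappa$;
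\item[(c)] $\WG(\rho_N,\rho_d)$ subject to $\E[J_k]\le\kappa_k$, $0\le k<N$.
\end{enumerate}
\end{problem}

We call two minimization problems \emph{equivalent} if each feasible point of
either yields a feasible point of the other with no larger objective. They
then have the same infimum, and minimizers yield minimizers.

The programs below have the variables $p^N$, $\mu_j^N$, $\Sigma_j^N$, $\tl$,
$\beta$, $T$ and $Y_{jh}$, constrained for all $j\le q$, $h\le t$ by
\begin{equation}\label{e:common}
\begin{gathered}
\tl\in\cM(p^0,p^N),\qquad\beta\in\cM(p^N,p^d),\\
T_{jh}\ge\|\mu_j^N-\mu_h^d\|^2+\tr(\Sigma_j^N+\Sigma_h^d+2Y_{jh}),\\
\begin{bmatrix}\Sigma_j^N&Y_{jh}\\Y_{jh}^\top&\Sigma_h^d\end{bmatrix}\succeq0.
\end{gathered}
\end{equation}
For (a) and (b) we add variables $C$ and $E_{ij}$, with
\begin{equation}\label{e:cost}
\begin{gathered}
C_{ij}\ge c(\mu_i^0,\mu_j^N)+\tr(P\Sigma_i^0+W\Sigma_j^N+2E_{ij}),\\
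\begin{bmatrix}\Psi^\top W\Sigma_j^NW\Psi&E_{ij}\\
E_{ij}^\top&\Sigma_i^0\end{bmatrix}\succeq0
\end{gathered}
\end{equation}
for all $i\le r$, $j\le q$. All these constraints are convex.\footnote{The
matrices $W$, $P$ and $-\Psi^\top W$ play the roles of $\Theta_6$, $\Theta_7$
and $\Theta_8$ in \cite[Corollary~1]{BB25}. The first two are printed in the
opposite order in \cite[Theorem~2]{BB25}; we follow the corollary.}

\begin{theorem}[{\cite[Theorems~2 and~3]{BB25}}]\label{t:soft}
Under the assumptions of this subsection, Problem~\ref{p:constr}(a) is
equivalent to minimizing $\langle C,\tl\rangle+\kappa\langle T,\beta\rangle$
subject to \eqref{e:common} and \eqref{e:cost}. Problem~\ref{p:constr}(b) is
equivalent to minimizing $\langle T,\beta\rangle$ subject to \eqref{e:common},
\eqref{e:cost} and $\langle C,\tl\rangle\le\kappa$. In both cases the policy is
recovered as $\lambda_{ij}=\tl_{ij}/p_i^0$, with the laws \eqref{e:law} from
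$\cN_i^0$ to $\cN(\mu_j^N,\Sigma_j^N)$.
\end{theorem}
\begin{proof}
The positive semidefinite matrices are exactly the covariance matrices. So for
$\Sigma\succ0$ and $\Sigma'\succeq0$, Lemma~\ref{l:cross} with $\Theta=-I$
gives
\[
\min\Big\{\tr Y:
\Big[\begin{smallmatrix}\Sigma'&Y\\Y^\top&\Sigma\end{smallmatrix}\Big]
\succeq0\Big\}=-\tr\big((\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big).
\]
Fix $p^N,\mu_j^N,\Sigma_j^N$, and thus $\rho_N$. Since
$\|F\|_*=\tr((F^\top F)^{1/2})$, the least $T_{jh}$ allowed by
\eqref{e:common} is the coefficient in Definition~\ref{d:w}, and the least
$C_{ij}$ allowed by \eqref{e:cost} is the coefficient in Theorem~\ref{t:lp}
for the target $\rho_N$. The recovered policy therefore reaches $\rho_N$ with
$\E[J]\le\langle C,\tl\rangle$ and
$\WG(\rho_N,\rho_d)\le\langle T,\beta\rangle$.

Conversely, given a policy in $\Pi_r^q$, take its $\rho_N$, the least $C$ and
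$T$, and optimal plans $\tl$ and $\beta$. Then
$\langle T,\beta\rangle=\WG(\rho_N,\rho_d)$, and
$\langle C,\tl\rangle\le\E[J]$ by Theorem~\ref{t:lp}.
\end{proof}

\subsection{Reduction of the Step-Cost Constrained Problem}\label{ss:step}
For Problem~\ref{p:constr}(c), the additional variables are the first two
moments of $(x_0,U)$ for each pair $(i,j)$: a mean $(\mu_i^0,\bar U_{ij})$ and
a covariance $Z_{ij}$ whose leading $n\times n$ block is fixed to
$\Sigma_i^0$. These moments determine the expected value of $J_k$, which we
denote by $\E_{ij}[J_k]$. It is the sum of a convex quadratic function of
$\bar U_{ij}$ and a linear function of $Z_{ij}$. For all $i,j$ and $k<N$, we
impose
\begin{equation}\label{e:step}
\begin{gathered}
Z_{ij}\succeq0,\qquad\mu_j^N=\Phi\mu_i^0+\bB\bar U_{ij},\\
\Sigma_j^N=[\Phi\ \ \bB]\,Z_{ij}\,[\Phi\ \ \bB]^\top,\\
\textstyle\sum_{i,j}\tl_{ij}\,\E_{ij}[J_k]\le\kappa_k.
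\end{gathered}
\end{equation}
A general $Z_{ij}$ describes an input that carries noise independent of $x_0$.
The following lemma removes this noise one time step at a time.

\begin{lemma}\label{l:rank}
Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $R\succ0$ and
$\Sigma,\Sigma'\succeq0$. If the SDP
\begin{equation}\label{e:one}
\begin{aligned}
\min_{Y,V}\ \tr(RV)\quad\text{s.t.}\quad
&Z=\begin{bmatrix}\Sigma&Y^\top\\Y&V\end{bmatrix}\succeq0,\\
&[A\ \ B]\,Z\,[A\ \ B]^\top=\Sigma'
\end{aligned}
\end{equation}
is feasible, it has a minimizer $Z$ of rank at most $n$. If $A$ and $\Sigma$
are invertible, every minimizer has rank $n$.
\end{lemma}
\begin{proof}
Since $R\succ0$, the sublevel sets are compact, so a minimizer $Z$ exists.
Suppose its rank exceeds $n$. Then $\range Z$ contains nonzero vectors $a,b$
with $[I\ \ 0]\,a=0$ and $[A\ \ B]\,b=0$. Adding a multiple of
$\Delta=ab^\top+ba^\top\ne0$ to $Z$ changes neither $\Sigma$ nor $\Sigma'$. As
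$a,b\in\range Z$, the matrix $Z+\theta\Delta$ is feasible for all small
$|\theta|$, so by optimality its cost does not depend on $\theta$. Since
$\Delta\ne0$, the closed interval of feasible $\theta$ has a finite endpoint.
There $Z+\theta\Delta$ is singular on $\range Z$, so it is a minimizer of
smaller rank. At most $m$ such steps prove the first claim.

Now let $A$ and $\Sigma$ be invertible. Then $Z$ has rank at least $n$. Suppose
the rank exceeds $n$, and write $a=(0,w)$ with $w\ne0$. Since $\Sigma\succ0$,
$\range Z$ contains a vector $e=(A^{-1}Bw,u)$. After adding a multiple of $a$
to $e$, we may assume that $w^\top R(u+w)<0$. The vector
$e'=(A^{-1}Bw,-u-2w)$ has the same first block as $e$, and
$[A\ \ B]\,e'=-[A\ \ B]\,e$. Hence $Z+\varepsilon(e'e'^\top-ee^\top)$ is
feasible for small $\varepsilon>0$. The cost changes by
$4\varepsilon\,w^\top R(u+w)<0$, a contradiction.
\end{proof}

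\begin{theorem}[{cf.\ \cite[Theorem~4]{BB25}}]\label{t:step}
Under the assumptions of Section~\ref{ss:soft}, Problem~\ref{p:constr}(c) is
equivalent to minimizing $\langle T,\beta\rangle$ subject to \eqref{e:common}
and \eqref{e:step}. The policy is recovered as $\lambda_{ij}=\tl_{ij}/p_i^0$,
with the laws \eqref{e:rec} below, which are built from minimizers of
\eqref{e:one} of rank at most $n$.
\end{theorem}
\begin{proof}
Given a feasible policy, apply Proposition~\ref{p:label}(b) with the target
$\rho_N$. Let $\tl$ be the distribution of $(\mathsf i,\mathsf j)$, and let
$\bar U_{ij},Z_{ij}$ be the moments conditional on $(i,j)$. For pairs of
probability zero, use the moments of the law \eqref{e:law}. Then
\eqref{e:step} holds. Choosing $T,Y_{jh},\beta$ as in the proof of
Theorem~\ref{t:soft} gives $\langle T,\beta\rangle=\WG(\rho_N,\rho_d)$.

Conversely, take a feasible point of the program and fix $(i,j)$. Let
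$\bar u_k$ and $\Sigma_k$ be the mean of $u_k$ and the covariance of $x_k$
determined by $\bar U_{ij},Z_{ij}$. The corresponding covariance matrix of
$(x_k,u_k)$ is feasible for \eqref{e:one} with the data
$A_k,B_k,R_k,\Sigma_k,\Sigma_{k+1}$. Let $Z_k$ be a minimizer of rank at most
$n$.

Put $G_0=(\Sigma_i^0)^{1/2}$. Given $G_k\in\R^{n\times n}$ with
$G_kG_k^\top=\Sigma_k$, write
\[
Z_k=\begin{bmatrix}G_k\\F_k\end{bmatrix}
\begin{bmatrix}G_k\\F_k\end{bmatrix}^{\top},\qquad
G_{k+1}=A_kG_k+B_kF_k.
\]
Such an $F_k$ exists because $Z_k$ has a factor with $n$ columns, and any two
square factors of $\Sigma_k$ differ by an orthogonal matrix on the right. The
equality constraint in \eqref{e:one} gives $G_{k+1}G_{k+1}^\top=\Sigma_{k+1}$,
so the recursion continues. For $x_0\sim\cN_i^0$, the affine law
\begin{equation}\label{e:rec}
u_k=\bar u_k+F_kG_0^{-1}(x_0-\mu_i^0)
\end{equation}
yields $x_k-\E[x_k]=G_kG_0^{-1}(x_0-\mu_i^0)$, by induction on $k$. It thus
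preserves all means and state covariances and does not increase
$\tr(R_k\Cov(u_k))$. It therefore reaches $\cN(\mu_j^N,\Sigma_j^N)$ with
expected step costs at most $\E_{ij}[J_k]$. By Proposition~\ref{p:label}(a),
the resulting policy reaches $\rho_N$ and meets the step constraints. As
before, $\WG(\rho_N,\rho_d)\le\langle T,\beta\rangle$.
\end{proof}

\begin{remark}\label{r:rank}
Let $Y_k=F_kG_k^\top$ be the lower left block of $Z_k$. If $\Sigma_k\succ0$,
then $F_k=Y_k\Sigma_k^{-1}G_k$, so \eqref{e:rec} is the state feedback with
gain $Y_k\Sigma_k^{-1}$ prescribed in \cite[Theorem~4]{BB25}. If $A_k$ is
invertible as well, any minimizer of \eqref{e:one} may be used, by
Lemma~\ref{l:rank}. These two conditions are assumed in the results of
\cite{BB22} on which the proof in \cite{BB25} relies. In general, the choice
of minimizer matters. For $n=m=1$, $A=0$ and $B=R=\Sigma=\Sigma'=1$, every
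$Y\in[-1,1]$ is optimal, but the gain $Y$ produces the variance $Y^2$. Only the
rank-one minimizers $Y=\pm1$ reach $\Sigma'$.
\end{remark}

\section{Conclusion}\label{s:concl}
For controllable noise-free linear systems, the LP description of optimal GMM
steering over randomized affine policies follows from the trajectory-wise
identity \eqref{e:key}, the Cauchy--Schwarz inequality, and conditioning on
component labels. For a fixed number of terminal components, the same tools
give the soft and total-cost constrained programs, and a rank reduction gives
the step-cost constrained one. The law \eqref{e:law} relies on the terminal
state being fully determined by $x_0$ and $U$, so systems with process noise
would require a different argument.

\end{document}
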